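# Each Additional Critic Halves the Bias: Optimal Value Targets under Symmetric Errors

Claude

*Autonomous unpublished manuscript*

***Abstract*—Q-learning methods with several critics try to cancel overestimation against underestimation. We determine how far such cancellation can go. Suppose that $M$ critics evaluate $A$ actions with independent symmetric errors, whose distributions and correlations across actions are unknown. For action values in $[-1,1]$, we prove that the least worst-case bias of any target equals the error of the best approximation of the maximum by polynomials of degree $2^M-1$. This error has order $\min\{1,\sqrt A\,2^{-M}\}$. If the errors are bounded instead of the values, the same upper bound holds. It is then sharp up to a constant for fixed $A$, and up to a factor $O(M^2)$ in general. In both settings, $(1+o(1))\log_2(\sqrt A/\delta)$ critics are necessary and sufficient for bias $\delta\to0$. Symmetry is essential: with mean-zero errors and polynomially many actions, no target improves on the exponent $1/2$ of plain averaging.**

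***Index Terms*—Estimation bias, critic ensembles, Q-learning, unbiased estimation, polynomial approximation.**

## I. Introduction

The maximum of noisy action values overestimates the best value [21]. The minimum of two critics, used in TD3 [8], errs in the other direction. Wu *et al.* [26] computed this underestimation for independent uniform errors and asked whether the two biases can be made to offset each other. Their algorithm TADD mixes the minimum of two critics with a third. It is unbiased for one mixing weight, but that weight depends on the unknown size of the overestimation.

This leaves a basic question. If $M$ critics may be combined in any way, and the error distribution is unknown, how small can the bias be made?

The known distribution-free guarantees decay polynomially in $M$. Averaging the critics gives order $M^{-1/2}$. With Bernoulli observations, every estimator has an expectation that is a polynomial of degree at most $M$, so nothing beats order $1/M$. However, the uniform errors of [21], [26] are symmetric, as are Gaussian errors. We show that this property alone raises the available degree from $M$ to exactly $2^M-1$. For example, a triplet of critics estimates every polynomial of degree seven without bias.

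Our contributions are the following.

- We prove that, under unknown symmetric errors, a continuous function of bounded action values has an unbiased estimator if and only if it is a polynomial of degree below $2^M$. For any such function, the minimax bias equals its distance from these polynomials.
- We construct a target with bias $O(\sqrt A\,2^{-M})$ and prove lower bounds against all targets, including when the errors have a known bound. Theorem 7 collects these results.
- We show that the bias determines the limiting error of tabular Q-learning with noisy critics.
- We show that exponential decay is impossible without symmetry, and impossible for targets that stay near the critics' outputs.

To our knowledge, neither the degree $2^M-1$ nor an exponentially small distribution-free bias was known before.

## II. Preliminaries

Fix a next state with action values $q\in\mathbb R^A$, $A\ge2$. Critic $j$ reports
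$$X_j=q+Z_j,\qquad j=1,\dots,M.$$
The errors $Z_j$ are independent bounded random vectors. Each is *symmetric*, meaning that $Z_j$ and $-Z_j$ have the same law. The laws may differ between critics, and the coordinates of $Z_j$ may be dependent.

A *rule* is a Borel function $g(X_1,\dots,X_M)$ that is bounded on bounded sets. Its bias is $\mathbb Eg-\max_aq_a$. Randomized rules are covered by averaging over their internal randomness. We study
$$\inf_g\ \sup_{q,\ \text{error laws}}\ \big|\mathbb Eg-\max_aq_a\big|$$
in two settings:

- $B_{\rm val}(M,A)$ is its value when $q\in[-1,1]^A$ and no bound on the errors is known.
- $B_{\rm err}(M,A)$ is its value when $q$ is arbitrary and $\|Z_j\|_\infty\le1$.

Both scale linearly, so an error bound $\varepsilon$ gives $\varepsilon B_{\rm err}$. Both are nondecreasing in $A$, because an action can be duplicated.

Throughout, $K=2^M$, and $c,C$ denote positive absolute constants. The norm of a signed measure is its total variation. The *sign average* of a rule is
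$$\bar g(q,z)=\frac1K\sum_{\sigma\in\{\pm1\}^M}g(q+\sigma_1z_1,\dots,q+\sigma_Mz_M).\tag{1}$$
It is the expectation of $g$ when $Z_j=\pm z_j$ with equal probabilities.

### A. Targets with Several Critics

Double Q-learning [22] selects an action with one critic and evaluates it with another. TD3 [8] and TADD [26] evaluate it by a minimum or a weighted minimum. Maxmin Q-learning [14] and REDQ [4] shift the bias through the number of critics in a minimum. General bounds for the single and double estimators are given in [23], [25]. These works analyze particular rules, whereas we optimize over all rules.

### B. Unbiased Estimation

The larger of two normal means has no unbiased estimator [2]. Halmos [9] characterized unbiased estimability over unrestricted families, where the $k$th power of the mean requires $k$ observations. Fisher [7] studied families with generalized moment restrictions. Reducing bias by estimating a best approximating polynomial is an established method [3], [12], [15], and we use it here. What changes under symmetry is the degree that can be estimated.

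### C. Polynomial Approximation

Let $E_n(f)$ be the uniform distance from $f$ to the polynomials of total degree at most $n$, on $[-1,1]$ or $[-1,1]^A$. We use four classical facts.

- **(F1)** If $u$ has degree at most $n$ and $|u|\le1$ on $[-1,1]$, then $|u'(t)|\le\min\{n^2,n/\sqrt{1-t^2}\}$ and $|u^{(k)}(0)|\le n^k$ (the Markov and Bernstein inequalities [6], [18]).
- **(F2)** If $\varphi^{(r-1)}$ is Lipschitz and $1\le r\le n/2$, then $E_n(\varphi)\le(\pi/n)^r\|\varphi^{(r)}\|_\infty$ (Jackson's theorem [5]).
- **(F3)** $nE_n(|x|)\to0.2801\ldots$ (Bernstein's constant [24]). In particular, $E_n(\max\{x,0\})\ge c/n$.
- **(F4)** For integers $1\le D\le N$, some polynomial of degree at most $D$ is within $2e^{-D^2/(2N)}$ of $t^N$ on $[-1,1]$ [16], [19].

## III. The Irreducible Bias Phenomenon

The lower bounds come from one observation. Each of the $K$ terms in (1) is invariant under a joint shift of $q$ and $z$. A product of $K$ difference operators therefore annihilates $\bar g$. Eliminating terms by differencing is familiar from characterization problems in statistics [13].

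### A. Bounded Values

**Theorem 1:** Let $f$ be continuous on $[-1,1]^A$. Suppose that $|\mathbb Eg-f(q)|\le B$ for all $q\in[-1,1]^A$ and all identically distributed, finitely supported symmetric errors. Then $E_{K-1}(f)\le B$.

*Proof:* Average $g$ over permutations of the critics, which preserves the hypothesis. For finitely supported symmetric signed measures, define the symmetric multilinear form
$$\Lambda_q(\nu_1,\dots,\nu_M)=\int[g(q+z_1,\dots,q+z_M)-f(q)]\prod_jd\nu_j(z_j).\tag{2}$$
We have $|\Lambda_q(\nu,\dots,\nu)|\le B$ for probability measures $\nu$. Polarization then gives $|\Lambda_q(\nu_1,\dots,\nu_M)|\le C_MB\prod_j\|\nu_j\|$, where $C_M$ depends only on $M$.

Fix the lattice $N^{-1}\mathbb Z^A$, and let $\Gamma$ be its intersection with $[-1,1]^A$. Let the $Z_j$ be uniform on the lattice points of $[-\ell,\ell]^A$, and put $\psi_\ell(q)=\mathbb E\bar g(q,Z)$. For fixed lattice vectors $w_j$, the symmetrized law of $Z_j+w_j$ differs from the law of $Z_j$ by $o(1)$ in norm as $\ell\to\infty$. Hence
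$$\mathbb E\bar g(q,Z+w)=\psi_\ell(q)+o(1).\tag{3}$$
Since $|\psi_\ell-f|\le B$, a subsequence converges on $\Gamma$ to a function $\psi$ with $|\psi-f|\le B$.

Assign to each $\sigma$ any coordinate vector $v_\sigma$ of length $1/N$. The $\sigma$-term of (1) is invariant under
$$(q,z)\mapsto\big(q+v_\sigma,\ (z_j-\sigma_jv_\sigma)_j\big).$$
The corresponding $K$ difference operators commute, so their product annihilates $\bar g$. Taking expectations and using (3), we obtain
$$\sum_{S\subseteq\{\pm1\}^M}(-1)^{|S|}\,\psi\Big(q+\sum_{\sigma\in S}v_\sigma\Big)=0$$
whenever all the arguments lie in $\Gamma$. Thus every forward difference of $\psi$ of total order at least $K$ vanishes. By Newton's interpolation formula, $\psi$ is the restriction of a polynomial of total degree below $K$.

Finally, take $N=K2^i$ with $i\to\infty$. The resulting polynomials are uniformly bounded on the first grid, which determines their coefficients. A subsequence converges, and its limit is within $B$ of $f$ on a dense set. ∎

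To apply Theorem 1 to the maximum, we need a coefficient bound.

**Lemma 1:** If $u(t)=\sum_{k\le n}u_kt^k$ satisfies $|u(t)|\le\eta+a|t|$ on $[-1,1]$, then
$$|u_k|\le2(a+8n\eta)\frac{n^{k-1}}{(k-1)!},\qquad k\ge1.$$

*Proof:* Let $v(t)=(u(t)-u(0))/t$. For $|t|\ge1/(4n)$ we have $|v(t)|\le a+8n\eta$. On the remaining interval, (F1) gives $|v'|\le2n\|v\|_\infty$. Hence $\|v\|_\infty\le a+8n\eta+\|v\|_\infty/2$. Now apply the last inequality of (F1) to $v$. ∎

**Lemma 2:** For $n\ge1$, $E_n(\max)\ge c\min\{1,\sqrt A/n\}$.

*Proof:* Let $d=\max\{1,\lfloor\sqrt A/3\rfloor\}$. We first show that $E_d(\max)\ge1/3$. If $d=1$, set all but two coordinates to $-1$. The alternating sum over the four corners of the remaining square shows that the error is at least $1/2$.

For $d>1$ we follow Nisan and Szegedy [17]. Suppose the error is below $1/3$. Average the approximant over independent signs, each equal to $+1$ with probability $t$. This gives a polynomial of degree at most $d$ within $1/3$ of $1-2(1-t)^A$ on $[0,1]$. It rises by at least $0.59$ on $[0,1/A]$. By (F1), $0.59A\le8d^2/3$, a contradiction.

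This settles $n\le d$. For $n>d$, let $P$ have degree at most $n$ and error $\eta$, and let $P_k$ be its homogeneous parts. Apply Lemma 1 to $t\mapsto P(tx)$, and put $h=d/(100n)$. For $x\in[-1,1]^A$,
$$\Big|\frac1h\sum_{k\le d}P_k(hx)-\max_ax_a\Big|\le\frac\eta h+2(1+8n\eta)\sum_{k\ge d}\frac{(nh)^k}{k!}.$$
The last sum is at most $\sum_{k\ge d}(e/100)^k\le1/(30d)$. Therefore $1/3\le101n\eta/d+1/15$, and so $\eta\ge d/(400n)$. ∎

### B. Bounded Errors

The proof of Theorem 1 uses arbitrarily large errors. The next lemma works with bounded ones and loses only a constant factor in the degree. Write $\sigma^T=\prod_{j\in T}\sigma_j$.

**Lemma 3:** Let $\mathcal T$ be a family of nonempty subsets of $\{1,\dots,M\}$. Let the numbers $\rho_T\ge1$ satisfy $\sum_{T\in\mathcal T}1/\rho_T\le3K^{1/4}$. Let $F$ be a locally bounded Borel function on $\mathbb R^{\mathcal T}$, and set
$$H(x,y)=\frac1K\sum_\sigma F\big((x+\sigma^Ty_T)_{T\in\mathcal T}\big).$$
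Suppose that $f$ is continuous and $|H(x,y)-f(x)|\le B$ whenever $|x|\le1$ and all $|y_T|\le\rho_T$. Then $E_{128K}(f)\le e^3B$.

*Proof:* The $\sigma$-term of $H$ is annihilated by $\partial_x-\sum_T\sigma^T\partial_{y_T}$ in the sense of distributions. Hence
$$\sum_{|\alpha|\le K}c_\alpha\,\partial_x^{K-|\alpha|}\partial_y^\alpha H=0,\quad\text{where}\quad\sum_\alpha c_\alpha\xi^\alpha=\prod_\sigma\Big(1-\sum_T\sigma^T\xi_T\Big).\tag{4}$$

We first bound the coefficients. The characters $\sigma^T$ and the constant $1$ are orthonormal. So for complex $\xi$, the mean of $|1-\sum_T\sigma^T\xi_T|^2$ over $\sigma$ is $1+\sum_T|\xi_T|^2$. By the arithmetic-geometric mean inequality, the product in (4) has modulus at most $\exp(\frac K2\sum_T|\xi_T|^2)$. Cauchy's estimate with radii $\sqrt{\alpha_T/K}$ gives
$$|c_\alpha|\le\prod_{T:\alpha_T>0}(eK/\alpha_T)^{\alpha_T/2}.\tag{5}$$

Next we choose a smoothing density by the standard convolution construction [10]. Let $a_i=1/(5i^{3/4}K^{1/4})$ for $1\le i\le K$, so that $\sum_ia_i\le4/5$. Convolve the uniform laws on the intervals $[-a_i,a_i]$ with one smooth even density supported in $[-1/10,1/10]$. The result $p$ is smooth, even, and supported in $(-1,1)$. Differentiating each of the first $k$ factors once gives
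$$\|p^{(k)}\|_1\le(5k^{3/4}K^{1/4})^k,\qquad1\le k\le K.\tag{6}$$

Put $w(y)=\prod_T\rho_T^{-1}p(y_T/\rho_T)$ and $\psi_\alpha(x)=\int H(x,y)\,\partial^\alpha w(y)\,dy$. Since $\partial^\alpha w$ has integral zero for $\alpha\ne0$,
$$|\psi_0-f|\le B,\qquad|\psi_\alpha|\le B\|\partial^\alpha w\|_1\quad(\alpha\ne0).\tag{7}$$
Let $I$ denote integration from $0$. By (4), the function
$$\psi_0+\sum_{\alpha\ne0}(-1)^{|\alpha|}c_\alpha I^{|\alpha|}\psi_\alpha$$
has vanishing $K$th derivative. It therefore equals a polynomial of degree below $K$ almost everywhere on $[-1,1]$.

Approximate each $I^{|\alpha|}\psi_\alpha$ by (F2) with $n=128K$. Using (5)–(7), the continuity of $f$, and $5\pi\sqrt e/128<1/4$, we find
$$E_n(f)\le B\prod_{T\in\mathcal T}\Big(1+\sum_{k=1}^K\Big[\frac{(k/K)^{1/4}}{4\rho_T}\Big]^k\Big).\tag{8}$$
The inner sum is at most $\rho_T^{-1}K^{-1/4}\sum_k4^{-k}k^{1/4}\le\rho_T^{-1}K^{-1/4}$. So the product is at most $e^3$. ∎

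**Theorem 2:** $B_{\rm err}(M,A)\ge c\,2^{-M}$. This holds even if the critics are required to be identically distributed.

*Proof:* Take $A=2$, $q=(x,0)$ and $z_j=(y_j,0)$. Then $\bar g$ has the form $H$ of Lemma 3, where $\mathcal T$ consists of the singletons and $\rho_T=1$. The condition $M\le3K^{1/4}$ holds for all $M$. If the absolute bias is at most $B$, Lemma 3 applies with $f(x)=\max\{x,0\}$, and (F3) gives $B\ge c/K$.

Now suppose the bias is controlled only for identically distributed critics. Symmetrize $g$ and use the form $\Lambda=\Lambda_q$ of (2) on symmetric measures on $[-1,1]$. The first bound in (7) still holds, and we replace the second.

For symmetric laws $\nu_1,\dots,\nu_r$, put $\nu_t=p+\sum_it_i(\nu_i-p)$. The polynomial $\Lambda(\nu_t,\dots,\nu_t)$ has degree at most $M$ and is bounded by $B$ on $[0,1/M]^r$. Differentiate once in each $t_i$ at zero and apply (F1) in each variable. This gives
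$$|\Lambda(\nu_1-p,\dots,\nu_r-p,p,\dots,p)|\le(2M^3)^rB.$$

For singletons, the product in (4) is even in each variable, so only even $\alpha_j$ occur. For even $k\ge2$, the measure $p^{(k)}$ is symmetric and has mass zero. It equals $\frac12\|p^{(k)}\|_1[(\nu^+-p)-(\nu^--p)]$ for two symmetric laws $\nu^\pm$. Hence the second bound in (7) holds with an extra factor $2M^3$ for each nonzero $\alpha_j$.

The inner sums in (8) now start at $k=2$, and before this extra factor they are at most $K^{-1/2}$. Thus $E_{128K}(f)\le B\exp(2M^42^{-M/2})\le CB$. ∎

### C. The Effect of Many Actions

**Theorem 3:** For all $M$ and $A$,
$$B_{\rm err}(M,A)\ge cM^{-2}\min\{1,\sqrt A\,2^{-M}\}.\tag{9}$$
Moreover, for every integer $m\ge1$,
$$B_{\rm err}(M,A)\ge c/m\qquad\text{if }A\ge C4^Me^{8M/m}.\tag{10}$$

*Proof:* Let the integers $m,N\ge1$ satisfy $NA\ge C_14^Me^{8M/m}$, where $C_1$ is a large absolute constant. We build a family of instances to which Lemma 3 applies.

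*Step 1: one increment for one action.* Let $\mu$ be uniform on $\{-m,\dots,m\}$. Split its translate by $1$ into an even part $\mu_{\rm e}$ and an odd part $\mu_{\rm o}$. Then $\mu_{\rm e}$ is a probability measure and $\|\mu_{\rm o}\|=2/(2m+1)\le1/m$.

Let $O_T$ be the product measure on $\mathbb Z^M$ with factor $\mu_{\rm o}$ for $j\in T$ and $\mu_{\rm e}$ for $j\notin T$. Let $\mathcal T$ contain all nonempty $T$, and set $\rho_T=8^{|T|}$. Then $\sum_T1/\rho_T\le(9/8)^M\le K^{1/4}$.

Write $\mathbf 1_k$ for the unit mass at $k$. On pairs $(q,z)\in\mathbb Z\times\mathbb Z^M$, define
$$J_0=\theta(1+x)\,\mathbf 1_1\otimes\mu^{\otimes M}+\theta\,\mathbf 1_0\otimes\Big[(1-x)O_\emptyset+\sum_{T\ne\emptyset}(\rho_T|O_T|+y_TO_T)\Big],$$
where $1/\theta=1+(1+8\|\mu_{\rm o}\|)^M\le2e^{8M/m}$. This is a probability measure when $|x|\le1$ and all $|y_T|\le\rho_T$. Its image under the observation map $(q,z)\mapsto(q+z_j)_j$ is
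$$\theta\Big[2O_\emptyset+\sum_{T\ne\emptyset}\big(\rho_T|O_T|+(1+x+y_T)O_T\big)\Big].$$

Let $J=J(x,y)$ be the average of $J_0$ and its image under $(q,z)\mapsto(-q,-z)$. It has three properties.

1. Its image under the observation map is an affine function of $(x+y_T)_T$.
2. Replacing each $z_j$ by $\sigma_jz_j$ turns $J(x,y)$ into $J(x,(\sigma^Ty_T)_T)$.
3. The coordinate $q$ equals each of $\pm1$ with probability $\theta(1+x)/2$, and is zero otherwise.

*Step 2: many increments with short support.* Let $\Phi$ be a polynomial of degree at most $D$, where $1\le D\le N$. Form $\Phi(J)$ using convolution powers. This signed measure is supported where all $|z_j|\le D(m+1)$.

The Fourier transform of $J$ takes values in $[-1,1]$. Parseval's identity and the Cauchy–Schwarz inequality therefore give
$$\|\Phi(J)-J^{*N}\|\le\omega:=(2N(m+1)+1)^{(M+1)/2}\max_{|t|\le1}|\Phi(t)-t^N|.$$
We will choose $\Phi$ so that $NA\omega\le10^{-4}$.

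*Step 3: applying Lemma 3.* Let $g$ have absolute bias at most $B$ for errors bounded by $D(m+1)$. Give the last action value zero and no error. For the other actions use product measures, and define
$$H(x,y)=\int\bar g\ d\,\Phi(J)^{\otimes(A-1)},\qquad f(x)=\int\max_aq_a\ d(J^{*N})^{\otimes(A-1)}.$$
By property 3, $f$ is a polynomial in $x$ that does not depend on $y$.

The observation map and the sign changes are group homomorphisms, so they commute with $\Phi$. By property 1, the integral of $g(q+z_1,\dots,q+z_M)$ against $\Phi(J)^{\otimes(A-1)}$ is a polynomial $F((x+y_T)_T)$. By property 2, $H$ has the form required in Lemma 3.

On the support of $\Phi(J)^{\otimes(A-1)}$ we have $|\bar g-\max_aq_a|\le B$. The two product measures differ in norm by at most $(1+\omega)^A-1\le2A\omega$, and $0\le\max_aq_a\le N$ on both supports. Hence $|H-f|\le2B+2\cdot10^{-4}$. With $n=128K$, Lemma 3 gives
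$$E_n(f)\le e^3(2B+2\cdot10^{-4}).\tag{11}$$

*Step 4: $f$ is far from polynomials.* Put $V=2\theta N(A-1)\ge C_1K^2/2$, and write $x=2t^2-1$. The expected total number of nonzero increments of $q$ is $v=Vt^2$. Thus
$$0\le f\le\mathbb E\|q\|_2\le\sqrt V|t|.$$
For $v\le1$, the event that there is exactly one nonzero increment, and that it is positive, gives $f\ge v(1-v)/2$. So $f=0$ at $t=0$, and $f\ge1/8$ at $t_0=(2V)^{-1/2}$.

Suppose a polynomial $P$ of degree at most $n$ is within $1/20$ of $f$, and let $u(t)=P(2t^2-1)$. Then $u(t_0)-u(0)\ge1/40$. But $u$ has no linear term, so Lemma 1 gives
$$|u(t_0)-u(0)|\le2(\sqrt V+n)\,t_0\,(e^{2nt_0}-1).$$
This is below $1/40$ when $C_1$ is large. Hence $E_n(f)\ge1/20$, and (11) gives $B\ge10^{-3}$. After rescaling,
$$B_{\rm err}(M,A)\ge\frac{10^{-3}}{D(m+1)}.\tag{12}$$

*Step 5: parameters.* Taking $N=D=1$ and $\Phi(t)=t$ proves (10).

For (9), monotonicity lets us assume $A\le4^M$. Take $m=M$ and $N=\lceil C_1e^84^M/A\rceil$. The logarithm of $NA(2N(M+1)+1)^{(M+1)/2}$ is $O(M^2)$. By (F4), the condition on $\omega$ can be met with $D=\min\{N,\lceil CM\sqrt N\rceil\}$, where we use $\Phi(t)=t^N$ if $D=N$. Now (12) gives (9). ∎

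## IV. The Signed-Sum Target

### A. Signed Sums of Critics

Every odd integer $t$ with $|t|<K$ has a unique expansion $t=\sum_j\sigma_j(t)2^{j-1}$ with signs $\sigma_j(t)=\pm1$. Define
$$Y_t=\sum_{j=1}^M\sigma_j(t)\,2^{j-1}X_j.$$
These $K$ vectors contain different multiples of $q$, but their errors all have the same law. For a homogeneous polynomial $P$ of degree $k<K$, set
$$g_P=\frac1{2^kk!}\sum_{i=0}^k(-1)^i\binom ki P(Y_{K-1-2i}).\tag{13}$$
Extend this definition linearly to all polynomials of degree below $K$.

**Theorem 4:** For every polynomial $P$ on $\mathbb R^A$ of total degree below $2^M$, every $q$, and all independent bounded symmetric errors, $\mathbb Eg_P=P(q)$.

*Proof:* Let $P$ be homogeneous of degree $k$, and put $Z=\sum_j2^{j-1}Z_j$. By symmetry and independence, $Y_t$ has the law of $tq+Z$. The function $t\mapsto\mathbb EP(tq+Z)$ is a polynomial of degree at most $k$, and its coefficient of $t^k$ is $P(q)$. The expectation of (13) is its $k$th divided difference, which equals that coefficient. ∎

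For example, $[(X_1+2X_2)^3-3(2X_2-X_1)^3]/24$ is unbiased for the cube of a scalar value.

### B. Approximating the Maximum

The next proof writes the search procedure of Høyer, Mosca and de Wolf [11] as a polynomial recursion, in the spirit of [1]. It then combines that recursion with a noisy interval search.

**Lemma 4:** For $n\ge1$, $E_n(\max)\le C\sqrt A/n$.

*Proof:* Fix a threshold $t\in[-1,1]$ and a tolerance $0<h\le1$. We first construct a polynomial $\Pi:[-1,1]^A\to[0,1]$ of degree $O(\sqrt A/h)$ such that
$$\Pi\le\tfrac1{20}\ \text{ if }\max_ax_a\le t-h,\qquad\Pi\ge\tfrac19\ \text{ if }\max_ax_a\ge t+h.\tag{14}$$

Use (F2) to approximate, within $1/12$, the ramp that rises from $1/4$ to $3/4$ on $[t-h,t+h]$. Treat the approximant as the success probability of a coin, and take the majority of $O(k+1)$ tosses. This gives polynomials $u_k:[-1,1]\to[0,1]$ of degree $O((k+1)/h)$. They are at most $\eta_k=2^{-k}/40$ to the left of $t-h$, and at least $1-\eta_k$ to the right of $t+h$.

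Define
$$w_{0,a}=\frac{u_0(x_a)}A,\qquad W_k=\sum_aw_{k,a},\qquad w_{k+1,a}=w_{k,a}(3-4W_k)^2u_{k+1}(x_a).$$
Since $0\le W(3-4W)^2\le1$ on $[0,1]$, every $W_k$ lies in $[0,1]$. The degrees satisfy $d_{k+1}\le3d_k+O((k+2)/h)$, so $d_k=O(3^k/h)$. Put $k_0=\lceil\log_9A\rceil$ and
$$\Pi=1-\prod_{k\le k_0}(1-W_k).$$

If $\max_ax_a\le t-h$, then $W_k\le\eta_k$ for all $k$, so $\Pi\le1/20$. Suppose instead that some $x_a\ge t+h$. If $\sum_{k\le k_0}W_k\le1/8$, then
$$W_{k_0}\ge\frac{9^{k_0}}A\prod_{k<k_0}\Big(1-\frac43W_k\Big)^2\prod_{k\le k_0}(1-\eta_k)\ge1-\frac13-\frac1{20},$$
a contradiction. Hence $\Pi\ge1-e^{-1/8}>1/9$. This proves (14).

Now start from $[-1,1]$ and perform rounds $i=0,\dots,r-1$. In round $i$, the current interval has length $\ell_i=2(2/3)^i$. Use (14) at its midpoint with $h=\ell_i/6$. Toss a coin of probability $\Pi(x)$ a total of $O(r-i)$ times, which distinguishes the two cases of (14) with error probability at most $3^{-(r-i)}$. Keep the lower or upper two thirds accordingly. If neither case holds, either choice retains the maximum.

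Output the midpoint of the final interval. A first wrong decision in round $i$ costs at most $\ell_i$, so the expected absolute error is at most
$$\ell_r+\sum_{i<r}\ell_i3^{-(r-i)}\le2\ell_r.$$
The expected output is a polynomial in $x$ of degree $O(\sum_i(r-i)\sqrt A/\ell_i)=O(\sqrt A/\ell_r)$. Take $r\ge0$ as large as the degree $n$ allows. ∎

For bounded values, the target is $g_P$, where $P$ is a best approximant of the maximum of degree at most $K-1$. For bounded errors, one critic is first used to locate the values.

**Algorithm 1** Signed-sum target for errors bounded by $\varepsilon$, with $M\ge2$

1. Fix a best approximant $P$ of the maximum on $[-1,1]^A$ of degree at most $2^{M-1}-1$.
2. Set $b=\max_aX_1(a)$ and $S=\{a:X_1(a)\ge b-2\varepsilon\}$.
3. For $j\ge2$, set $U_j(a)=(X_j(a)-b+\varepsilon)/(2\varepsilon)$ if $a\in S$, and $U_j(a)=-1$ otherwise.
4. Return $b-\varepsilon+2\varepsilon\,g_P(U_2,\dots,U_M)$, using (13) with $M-1$ critics.

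**Theorem 5:** Algorithm 1 has absolute bias at most $2\varepsilon E_{2^{M-1}-1}(\max)\le C\varepsilon\sqrt A\,2^{-M}$. Its output differs from $\max_aq_a$ by at most a constant depending on $M$, $A$ and $\varepsilon$.

*Proof:* Every optimal action belongs to $S$, and $q_a\in[b-3\varepsilon,b+\varepsilon]$ for $a\in S$. Given $X_1$, the vectors $U_j$ are therefore independent and symmetric about a point $q'\in[-1,1]^A$ with
$$\max_aq_a=b-\varepsilon+2\varepsilon\max_aq'_a.$$
Apply Theorem 4 and Lemma 4 conditionally on $X_1$. The last claim follows from $\|U_j\|_\infty\le3/2$ and $|b-\max_aq_a|\le\varepsilon$. ∎

### C. The Limiting Error of Q-Learning

Consider a finite MDP with bounded rewards and discount $\gamma\in(0,1)$. As in the noise model of [14], [21], the current values at the next state are seen only through noisy critics. At time $t$, draw a transition $(r,s')$ for every pair $(s,a)$ and update
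$$Q_{t+1}(s,a)=(1-\alpha_t)Q_t(s,a)+\alpha_t[r+\gamma g(X_1,\dots,X_M)],$$
where $X_j=Q_t(s',\cdot)+Z_j$. Given the past and the transition, the errors are independent, symmetric and bounded by $\varepsilon$. Their laws may change over time. The deterministic step sizes satisfy $\alpha_t\in[0,1]$, $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$.

**Theorem 6:** With Algorithm 1, almost surely
$$\limsup_{t\to\infty}\|Q_t-Q^*\|_\infty\le\frac{C\gamma\varepsilon\sqrt A\,2^{-M}}{1-\gamma}.$$
Conversely, take any rule and any $b_0<\varepsilon B_{\rm err}(M,A)$. For some one-state MDP and some admissible errors, the expected update has a fixed point farther than $\gamma b_0/(1-\gamma)$ from $Q^*$.

*Proof:* Let $B$ be the bias bound of Theorem 5. By the last claim of that theorem, the iterates are bounded. The target is the Bellman update of $Q_t$, plus a term of size at most $\gamma B$, plus a bounded martingale difference $\xi_t$.

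Let $\zeta_0=0$ and $\zeta_{t+1}=(1-\alpha_t)\zeta_t+\alpha_t\xi_t$. The series $\sum\alpha_t\xi_t$ converges almost surely and $\sum\alpha_t=\infty$, so $\zeta_t\to0$. Put $d_t=\|Q_t-Q^*-\zeta_t\|_\infty$. The Bellman contraction gives
$$d_{t+1}\le(1-(1-\gamma)\alpha_t)d_t+\gamma\alpha_t(B+\|\zeta_t\|_\infty).$$
Hence $\limsup d_t\le\gamma B/(1-\gamma)$.

For the converse, choose $q$ and errors whose bias $b$ satisfies $|b|>b_0$. Give action $a$ the reward $q_a-\gamma\mathbb Eg$. Then $q$ is a fixed point of the expected update, while $Q^*(a)=q_a-\gamma b/(1-\gamma)$. ∎

## V. Results and Analysis

### A. The Optimal Bias

**Theorem 7 (main result):** For all $M\ge1$ and $A\ge2$, put $\kappa=\min\{1,\sqrt A\,2^{-M}\}$. Then
$$c\kappa\le B_{\rm val}(M,A)=E_{2^M-1}(\max)\le C\kappa,$$
$$c\max\{2^{-M},\kappa/M^2\}\le B_{\rm err}(M,A)\le C\kappa.$$
Let $\delta$ be below a small absolute constant, and put $L=\log_2(\sqrt A/\delta)$. The least number of critics with minimax bias at most $\delta$ is $L+O(1)$ for bounded values. For bounded errors, it lies between $(1-C\delta)L-C\log L$ and $L+C$.

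*Proof:* Theorems 1 and 4 give the equality, and Lemmas 2 and 4 give its order. The bounds on $B_{\rm err}$ follow from Theorems 2, 3 and 5, together with the rule $\max_aX_1(a)$, whose bias is at most $1$.

Only the last lower bound on the number of critics remains. Suppose that $B_{\rm err}(M,A)\le\delta$ and $M\le L$. If $\delta<cL^{-2}$, with $c$ as in (9), then (9) gives $M\ge L-2\log_2L-C$. Otherwise $\log_2(1/\delta)=O(\log L)$. Apply (10) with $m=\lfloor c/(2\delta)\rfloor$, now with $c$ as in (10). We obtain $A<C4^Me^{8M/m}$, so $M\ge(1-C\delta)\frac12\log_2A-C$. This implies the claim. ∎

Theorems 1 and 4 give the same equality for any continuous $f$ in place of the maximum. In particular, $f$ has an unbiased estimator exactly when it is a polynomial of degree below $2^M$.

For two actions, $E_n(\max)=E_n(|x|)$. One inequality follows by restricting to $q=(x,-x)$. The other follows from $\max\{q_1,q_2\}=(q_1+q_2)/2+|q_1-q_2|/2$. The known values of $E_n(|x|)$ [24] then give Table I.

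TABLE I: Minimax bias for two actions with values in $[-1,1]$.

| Critics $M$ | 1 | 2 | 3 | 4 | $M\to\infty$ |
|---|---|---|---|---|---|
| $B_{\rm val}(M,2)$ | $1/2$ | $1/8$ | $\approx0.046$ | $\approx0.020$ | $(0.2801\ldots+o(1))\,2^{-M}$ |

### B. Removing Symmetry

For independent mean-zero errors bounded by $1$, maximizing the averaged critics has bias at most $\sqrt{2\ln A/M}$. With polynomially many actions, no rule has a better exponent.

**Theorem 8:** For each $\eta\in(0,1/2]$ there are $c_\eta,C_\eta>0$ with the following property. If $A\ge(2M)^{C_\eta}$, then every rule has absolute bias at least $c_\eta M^{-1/2-\eta}$ for some $q$ and some independent, identically distributed, mean-zero errors bounded by $1$.

*Proof:* We use Sherstov's theorem [20, Theorem 1.1]. For every $n$, there is a DNF formula $f$ on $n$ variables, of width $w=O_\eta(1)$, such that every polynomial within $1/3$ of $f$ on the Boolean cube has degree $\Omega_\eta(n^{1-\eta})$. Choose $n=O_\eta(M^{1/(1-\eta)})$ so that this degree exceeds $2M$.

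Encode inputs as $y\in\{\pm1\}^n$. Define a probability law on $z\in\{\pm1\}^n$ by
$$\nu_y(z)=2^{-n-1}\big(1+\langle y,z\rangle/\sqrt n\big)^2.$$
It is quadratic in $y$, and $\mathbb Ez_i=y_i/\sqrt n$. Each critic draws its own $z$ from $\nu_y$.

For each term $\bigwedge_{i\in S}(y_i=b_i)$ of $f$, create an action whose reported value is
$$\frac1{2w}\sum_{i\in S}(b_iz_i-1/\sqrt n).$$
Its mean is $-1/(w\sqrt n)$ times the number of violated literals, and its error is at most $1$. Add one action with constant value $-1/(w\sqrt n)$. There are at most $(2n+1)^w+1$ actions, and
$$\max_aq_a=\frac{f(y)-1}{w\sqrt n}.$$

For any rule, $1+w\sqrt n\,\mathbb Eg$ is a polynomial of degree at most $2M$ in $y$. It must differ from $f$ by more than $1/3$ somewhere. At that input, the absolute bias exceeds $1/(3w\sqrt n)\ge c_\eta M^{-1/2-\eta}$. ∎

### C. Restricting the Range of the Target

For errors bounded by $1$, the greedy discrete-action forms of the targets in Section II-A always lie within $3$ of $\max_aq_a$. This already rules out exponential decay.

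**Proposition 1:** Let $G\ge1$, and suppose that $|g-\max_aq_a|\le G$ whenever the errors are bounded by $1$. Then the worst-case bias of $g$ under symmetric errors is at least $c/(M\log(2MG))$.

*Proof:* Take $q=(x,0)$ with $|x|\le1$, and put errors only on the first action. Let each error be a sum of $k$ independent uniform variables on $[-1/k,1/k]$. For $i\le k$, the $i$th derivative of its law has norm at most $k^i$. Hence the $k$th derivative of $\psi(x)=\mathbb Eg$ is bounded by $2G(Mk)^k$.

On $|x|\le1/(2eM)$, the Taylor polynomial of $\psi$ of degree $k-1$ has error at most $2G2^{-k}$. By (F3), the worst-case bias is at least $c/(Mk)-2G2^{-k}$. Take $k=\lceil C\log(2MG)\rceil$. ∎

The optimal rules must therefore sometimes return values far outside the critics' range. Theorem 6 shows that this does not affect the limiting error, but convergence can be very slow. We make no claim about finite-time performance in deep reinforcement learning.

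## VI. Conclusion

Under unknown symmetric errors, $M$ critics can remove exactly the bias that polynomials of degree $2^M-1$ can remove when the values are bounded. Asymptotically, each additional critic halves the optimal bias, and about $\log_2(\sqrt A/\delta)$ critics are necessary and sufficient for bias $\delta$. The gain requires both symmetric errors and targets that extrapolate.

Two points remain open for bounded errors and large $A$. We do not know whether the factor $M^2$ in (9) can be removed. Also, Theorem 3 allows the critics to have different error laws, whereas Theorems 1 and 2 hold for identical ones.

## References

[1] R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf. Quantum lower bounds by polynomials. *Journal of the ACM*, 2001.

[2] S. Blumenthal and A. Cohen. Estimation of the larger of two normal means. *Journal of the American Statistical Association*, 1968.

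[3] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

[4] X. Chen, C. Wang, Z. Zhou, and K. Ross. Randomized ensembled double Q-learning: Learning fast without a model. In *ICLR*, 2021.

[5] E. W. Cheney. *Introduction to Approximation Theory*. McGraw-Hill, 1966.

[6] R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

[7] N. I. Fisher. Unbiased estimation for some non-parametric families of distributions. *Annals of Statistics*, 10(2):603–615, 1982.

[8] S. Fujimoto, H. van Hoof, and D. Meger. Addressing function approximation error in actor-critic methods. In *ICML*, 2018.

[9] P. R. Halmos. The theory of unbiased estimation. *Annals of Mathematical Statistics*, 1946.

[10] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

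[11] P. Høyer, M. Mosca, and R. de Wolf. Quantum search on bounded-error inputs. In *ICALP*, 2003.

[12] J. Jiao, Y. Han, and T. Weissman. Bias correction with jackknife, bootstrap, and Taylor series. arXiv:1709.06183.

[13] A. M. Kagan, Yu. V. Linnik, and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

[14] Q. Lan, Y. Pan, A. Fyshe, and M. White. Maxmin Q-learning: Controlling the estimation bias of Q-learning. In *ICLR*, 2020.

[15] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

[16] D. J. Newman and T. J. Rivlin. Approximation of monomials by lower degree polynomials. *Aequationes Mathematicae*, 1976.

[17] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.

[18] T. J. Rivlin. *Chebyshev Polynomials*, 2nd ed. Wiley, 1990.

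[19] S. Sachdeva and N. K. Vishnoi. Faster algorithms via approximation theory. *Foundations and Trends in Theoretical Computer Science*, 2014.

[20] A. A. Sherstov. The approximate degree of DNF and CNF formulas. In *STOC*, 2022. Full version: arXiv:2209.01584.

[21] S. Thrun and A. Schwartz. Issues in using function approximation for reinforcement learning. In *Connectionist Models Summer School*, 1993.

[22] H. van Hasselt. Double Q-learning. In *NIPS*, 2010.

[23] H. van Hasselt. Estimating the maximum expected value: An analysis of (nested) cross validation and the maximum sample average. arXiv:1302.7175, 2013.

[24] R. S. Varga and A. J. Carpenter. On the Bernstein conjecture in approximation theory. *Constructive Approximation*, 1985.

[25] I. Viakhirev, K. Borodin, and G. Mkrtchian. Sharp bounds on the winner's bias under independent and nonnegatively correlated noise. arXiv:2610.31948, 2026.

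[26] D. Wu, X. Dong, J. Shen, and S. C. H. Hoi. Reducing estimation bias via triplet-average deep deterministic policy gradient. *IEEE Transactions on Neural Networks and Learning Systems*, 2020.
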